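\documentclass[reqno,12pt]{amsart}
\usepackage{amssymb,amsmath,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title{Genus and Noise Margin of Connected Neural Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Mulas and Tran showed that every code realizable by connected receptive fields is realizable in dimension three. We ask whether $\R^3$ can be replaced by a simple surface, and whether the realization can be made robust to noise. In the worst case, a connected code on $n$ neurons needs an orientable surface of genus of order $2^n/\sqrt n$, up to a factor $O(\log^* n)$. In the unit cube of any fixed dimension $d\ge3$, the worst-case noise margin is $2^{-n/(d-1)}$, up to a factor polynomial in $n$. As a consequence, for non-integer $\alpha>0$ and large $n$, the largest minimal embedding dimension at margin $2^{-n/\alpha}$ is exactly $\max(3,\lceil\alpha\rceil+1)$.
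\end{abstract}
\maketitle

\section{Introduction}
In the receptive field model of Curto, Itskov, Veliz-Cuba and Youngs \cite{ring}, neuron $i\in[n]$ fires when the stimulus lies in a subset $U_i$ of a space $M$. A stimulus $x$ thus produces the word $w(x)=\{i: x\in U_i\}$, and the fields $\cU=(U_1,\dots,U_n)$ produce the code
\[
\cC(\cU)=\{w(x):x\in M\}\subseteq 2^{[n]}.
\]
All our codes contain $\emptyset$ and at least one other word. A \emph{realization} of $\cC$ is a tuple $\cU$ of connected sets, all open or all closed, with $\cC(\cU)=\cC$. A code is \emph{connected} if it has a realization in some $\R^d$, and the least such $d$ is denoted $d^\ast(\cC)$.

Mulas and Tran \cite[Proposition 1]{MT} proved that $\cC$ is connected if and only if it satisfies the following condition.
\begin{itemize}
\item[$(\ast)$] For each $i$, any two codewords containing $i$ are linked by a sequence of codewords containing $i$ in which consecutive terms are comparable under inclusion.
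\end{itemize}
They also proved that $d^\ast(\cC)\le3$ for every connected code, by joining balls with thin tubes. They concluded that three dimensions suffice for modelling connected receptive fields. We determine how far this theorem can be strengthened in two directions.

The first is the dimension. Tubes can also be laid along the handles of a surface, so every connected code has a two-dimensional stimulus space. Let the \emph{genus} $g(\cC)$ be the least genus of a closed orientable surface on which $\cC$ has a realization. Let $g(n)$ be the largest genus of a connected code on $n$ neurons. Write $W(n)=\binom n{\lfloor n/2\rfloor}$, and let $\log^* n$ be the iterated logarithm.

\begin{theorem}[Genus of connected codes]\label{thm:genus}
There is an absolute constant $K$ such that, for all $n\ge9$,
\[
\frac{W(n-6)-2}{4}\ \le\ g(n)\ \le\ K\,W(n)\log^* n .
\]
In particular, $g(n)=\Omega(2^n/\sqrt n)$ and $g(n)=O(2^n\log^* n/\sqrt n)$.
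\end{theorem}

The second direction is robustness. Receptive fields are noisy, so one would like the code to survive a small enlargement of the fields. Let $U^\delta$ be the open $\delta$-neighborhood of $U\subseteq\R^d$ in the maximum norm, and let $\cU^\delta=(U_1^\delta,\dots,U_n^\delta)$. A realization in $\R^d$ has \emph{margin} $\varepsilon$ if its fields lie in $[0,1]^d$ and $\cC(\cU^\delta)=\cC(\cU)$ for all $0<\delta\le\varepsilon$.

\begin{theorem}[Margin of connected codes]\label{thm:margin}\leavevmode
\begin{itemize}
\item For all large $n$ there is a connected code on $n$ neurons such that, for every $d\ge2$, a realization in $\R^d$ with margin $\varepsilon$ must satisfy
\[\varepsilon\le 5\,(2^n/n^9)^{-1/(d-1)}.\]
\item For every $d\ge3$, every connected code on $n$ neurons has a realization in $\R^d$ with margin $\frac1{16d}(n2^n)^{-1/(d-1)}$.
\end{itemize}
\end{theorem}

Let $d^\ast(\cC,\varepsilon)$ be the least $d$ for which $\cC$ has a realization in $\R^d$ with margin $\varepsilon$.

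\begin{corollary}[Minimal embedding with a margin]\label{cor:dim}
Fix a non-integer $\alpha>0$. For all large $n$, the maximum of $d^\ast(\cC,2^{-n/\alpha})$ over connected codes on $n$ neurons equals $\max(3,\lceil\alpha\rceil+1)$.
\end{corollary}

Thus the bound $d^\ast\le3$ holds up to a margin of about $2^{-n/2}$ and fails beyond it. This is not just a shortage of volume. If the fields may be disconnected, the answer in Corollary \ref{cor:dim} becomes $\lceil\alpha\rceil$. For non-integer $\alpha>1$, connectedness therefore costs exactly one dimension.

The classical obstruction to realizing connected sets on a surface is Sinden's \cite{Sinden}, used for convex codes in \cite[Proposition 3.2]{sparse}. It spends a neuron on every vertex and edge of a graph, so the genus it forces is only linear in $n$. We know of no earlier superpolynomial lower bound. In the other direction, the construction of \cite{MT} uses a tube for each comparable pair of nonempty codewords, and keeping one spanning tree per neuron on the maximal codewords gives $g(n)\le nW(n)$. A related notion is that of a hypergraph support, studied in the plane in \cite{JP} and on surfaces in \cite{RS}. A support has a prescribed vertex set, whereas a codeword may occupy any number of separate regions. This freedom is the main obstacle to lower bounds. It also invalidates the five-neuron example of $d^\ast=3$ in \cite{MT}; see Example \ref{ex:five}.

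The exponent $1/(d-1)$ is that of the Kolmogorov--Barzdin theorem on thick embeddings of graphs \cite{KB,GG}. We use their slicing argument, and the second part of Theorem \ref{thm:margin} adapts their upper bound to codes. What is new is that $n$ connected sets can force the crossings of a network with $2^{n-O(\log n)}$ vertices, however the regions are split. The idea of using one connectedness constraint to control every component of a region appears in the work of Kontchakov, Nenov, Pratt-Hartmann and Zakharyaschev on spatial logics \cite[Section 3]{KNPZ}.

We do not know whether the factor $\log^* n$ in Theorem \ref{thm:genus} can be removed, nor the correct power of $n$ in Theorem \ref{thm:margin}. Our extremal codes are far from closed under taking subsets. This suggests a concrete question: can the genus be exponential in $n$ when $\cC$ is a simplicial complex?

\section{Proof of the main results}
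Throughout, $M$ is $\R^d$ or a closed orientable surface with a Riemannian metric. For a realization $\cU$, the \emph{atom} of $\sigma$ is $A_\sigma=\{x:w(x)=\sigma\}$, and we write $U_\tau=\bigcap_{i\in\tau}U_i$. The first lemma, stated for $\R^d$ in \cite{MT}, reduces lower bounds on the genus to open fields.

\begin{lemma}\label{lem:open}
If $\cC$ has a closed realization in $M$, then it has an open one.
\end{lemma}
\begin{proof}
Pick $z_\sigma\in A_\sigma$ for each $\sigma\in\cC$. Pick $\delta>0$ smaller than $\operatorname{dist}(z_\sigma,U_j)$ whenever $j\notin\sigma$. Let $B_x$ be the open ball about $x$ of radius
\[
r(x)=\min\Bigl(\delta,\ \tfrac12\min_{j\notin w(x)}\operatorname{dist}(x,U_j)\Bigr)>0 .
\]
The sets $V_i=\bigcup_{x\in U_i}B_x$ are open and connected. The new word at a point $z$ is the union of the words $w(x)$ with $z\in B_x$. If $B_x$ meets $B_y$ and $r(y)\le r(x)$, then $\operatorname{dist}(x,y)<2r(x)$, so $w(y)\subseteq w(x)$. Hence the new word is the union of a chain of codewords, and is a codeword. At $z_\sigma$ it equals $\sigma$, by the choice of $\delta$.
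\end{proof}

\begin{definition}
Let $\sigma,\tau,\rho\in\cC$ with $\tau\subseteq\sigma\cap\rho$ and $\rho\not\subseteq\sigma$. We call $\tau$ an \emph{exit} from $\sigma$ to $\rho$ if
\begin{itemize}
\item the only codewords containing $\tau$ are $\tau,\sigma,\rho$, and
\item for some $i\in\tau$, the only codewords $\nu$ with $i\in\nu\subseteq\sigma$ are $\tau,\sigma$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:exit}
Let $\tau$ be an exit from $\sigma$ to $\rho$. In an open realization, every point of $A_\sigma$ is joined to $A_\rho$ by a path in $U_\tau$.
\end{lemma}
\begin{proof}
As $U_i$ is open and connected, there is a path $\gamma:[0,1]\to U_i$ from the given point to $A_\rho$. The set $J=\{t:w(\gamma(t))\not\subseteq\sigma\}$ is open in $[0,1]$, contains $1$ and does not contain $0$. So $s=\inf J\notin J$. On $[0,s]$ the word is $\tau$ or $\sigma$, so $\gamma([0,s])\subseteq U_\tau$. Since $U_\tau$ is open, $\gamma([0,s'])\subseteq U_\tau$ for some $s'\in J$. The word at $\gamma(s')$ contains $\tau$ and is not contained in $\sigma$, so it is $\rho$.
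\end{proof}

For the upper bounds we draw labelled graphs, as in \cite{MT}.

\begin{definition}
A \emph{model} of $\cC$ is a finite multigraph $H$ whose vertices and edges are labelled by nonempty codewords, such that
\begin{itemize}
\item every nonempty codeword labels a vertex,
\item the label of an edge is contained in the labels of its ends, and
\item for each $i$, the vertices and edges whose labels contain $i$ form a connected or empty subgraph $H_i$.
\end{itemize}
\end{definition}

If a model is embedded in $M$ and $\dim M\ge2$, then $(H_1,\dots,H_n)$ is a closed realization of $\cC$. Indeed, the word at a vertex or at an interior point of an edge is the corresponding label, and it is $\emptyset$ elsewhere. In any graph with edges labelled by subsets of $[n]$, an \emph{$i$-path} is a path all of whose edge labels contain $i$.

\subsection{Proof of Theorem \ref{thm:genus}}
Proposition \ref{prop:glower} gives the lower bound when $\mathcal X$ is a middle layer of the subsets of $Z$. Proposition \ref{prop:gupper} gives the upper bound.

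\begin{proposition}\label{prop:glower}
Let $Z$ be a set of $n-6$ neurons, and call the other neurons $a_r,b_r$ for $r\in[3]$. Let $\mathcal X$ be an antichain of $t\ge3$ subsets of $Z$. Let $\cC$ consist of $\emptyset$, the singletons of $Z$, the pairs $\{a_r,b_r\}$, and the words
\[
\sigma_X=X\cup\{a_1,a_2,a_3\},\quad \tau_{X,r}=X\cup\{a_r\},\quad \rho_{X,r}=X\cup\{a_r,b_r\}
\]
for $X\in\mathcal X$ and $r\in[3]$. Then $\cC$ is connected and $g(\cC)\ge(t-2)/4$.
\end{proposition}
\begin{proof}
Condition $(\ast)$ holds for $z\in Z$ because of $\{z\}$, and for $b_r$ because of $\{a_r,b_r\}$. It holds for $a_r$ because $\sigma_X\supset\tau_{X,r}\subset\rho_{X,r}\supset\{a_r,b_r\}$. Since $\mathcal X$ is an antichain of nonempty sets, $\tau_{X,r}$ is an exit from $\sigma_X$ to $\rho_{X,r}$, with $i=a_r$.

Take a realization on a triangulated surface of genus $g$. By Lemma \ref{lem:open} we may assume it is open. The fields $U_{b_1},U_{b_2},U_{b_3}$ are pairwise disjoint. Pick $p_X\in A_{\sigma_X}$. Lemma \ref{lem:exit} gives an arc $\gamma_{X,r}$ from $p_X$ to $U_{b_r}$ inside the open set $U_{\tau_{X,r}}$, and we may take it polygonal. The only possible words on this arc are $\sigma_X,\tau_{X,r},\rho_{X,r}$. All three meet $Z$ in $X$, so arcs belonging to different $X$ are disjoint. Also $\gamma_{X,r}$ misses $U_{b_s}$ for $s\ne r$.

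Choose a finite connected polygonal graph $T_r\subseteq U_{b_r}$ containing the endpoints of the $t$ arcs $\gamma_{X,r}$. Stop each $\gamma_{X,r}$ at its first point on $T_r$. For fixed $X$, the three stopped arcs without their last points form a connected set. These $t$ sets and $T_1,T_2,T_3$ are pairwise disjoint, and each of the former is attached to each of the latter. So a finite graph on the surface has a $K_{3,t}$ minor, and $K_{3,t}$ embeds in the surface. Euler's formula for simple bipartite graphs gives $3t\le2(t+3)-4+4g$.
\end{proof}

For the upper bound we must connect all $n$ fields using few edges per maximal codeword. List the maximal codewords of $\cC$ in order of non-increasing size. A \emph{face} is a subset of a codeword. For a face $X$, let $f(X)$ be the first maximal codeword containing it. The \emph{depth} of a maximal codeword $\sigma$ is
\[
h(\sigma)=\max\{|\sigma\setminus X|: f(X)=\sigma\}.
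\]

\begin{lemma}\label{lem:depth}
For each $j\ge0$, at most $W(n)/W(j)$ maximal codewords have depth at least $j$. Consequently $\sum_\sigma(h(\sigma)+2)\le5W(n)$.
\end{lemma}
\begin{proof}
Consider the faces $Y$ with $|f(Y)\setminus Y|=\lfloor j/2\rfloor$. If $Y\subseteq Y'$ are two of them, then $f(Y)$ comes no later than $f(Y')$, so $|Y|\ge|Y'|$. They therefore form an antichain, and by Sperner's theorem there are at most $W(n)$ of them. If $f(X)=\sigma$, then $f(Y)=\sigma$ whenever $X\subseteq Y\subseteq\sigma$. Hence each $\sigma$ of depth at least $j$ equals $f(Y)$ for at least $W(j)$ of these faces. This proves the first claim. The second follows from $\sum_{j\ge1}1/W(j)<3$, which holds because $W(j+2)\ge3W(j)$ for $j\ge1$.
\end{proof}

The next lemma is proved by a sampling argument of the kind used for fault-tolerant spanners \cite{BP}.

\begin{lemma}\label{lem:sample}
Let $k\ge1$, and let a multigraph on $N$ vertices have vertex labels $\sigma_v\subseteq[n]$ and edge labels $\tau_e$. Suppose that every edge $e=uv$ satisfies
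\[
\tau_e\subseteq\sigma_u\cap\sigma_v,\qquad |(\sigma_u\cup\sigma_v)\setminus\tau_e|\le k .
\]
Then one can select at most $4kN$ edges so that, for every edge $e$ and every $i\in\tau_e$, the ends of $e$ are joined by an $i$-path of selected edges.
\end{lemma}
\begin{proof}
Go through the edges in any order. Select $e$ if, for some $i_e\in\tau_e$, its ends are not yet joined by an $i_e$-path of selected edges. Loops are never selected. It remains to count the selected edges.

Put each neuron in a set $R$ independently with probability $1/(2k)$. Say that a selected edge $e=uv$ \emph{survives} if $R$ contains $i_e$ and misses $(\sigma_u\cup\sigma_v)\setminus\tau_e$. This has probability at least $1/(4k)$. A surviving edge satisfies $\sigma_u\cap R=\tau_e\cap R=\sigma_v\cap R$. Suppose the survivors contain a cycle, and let $e$ be its last selected edge. All labels on the cycle have the same intersection with $R$, so all contain $i_e$. This contradicts the selection of $e$. The survivors thus form a forest, which has at most $N$ edges. Taking expectations gives the bound.
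\end{proof}

\begin{proposition}\label{prop:gupper}
Every connected code on $n\ge2$ neurons has genus $O(W(n)\log^* n)$.
\end{proposition}
\begin{proof}
For a maximal codeword $\sigma$, consider the sets $\tau\subseteq\sigma$ that are unions of codewords and satisfy $f(\tau)\ne\sigma$. Call the inclusion-maximal ones the \emph{wires} of $\sigma$. Let $G$ be the multigraph on the maximal codewords with an edge $(\sigma,\tau)$ from $\sigma$ to $f(\tau)$, labelled $\tau$, for each wire $\tau$ of each $\sigma$. Define the \emph{length} of this wire and edge as $\ell(\tau)=|f(\tau)\setminus\tau|$. Since $f(\tau)$ precedes $\sigma$,
\begin{equation}\label{eq:length}
1\le|\sigma\setminus\tau|\le\ell(\tau)\le h(f(\tau)).
\end{equation}

\emph{Step 1: any two maximal codewords containing $i$ are joined by an $i$-path in $G$.} Let $i\in\nu\in\cC$, and let $\sigma\supseteq\nu$ be maximal. If $\sigma\ne f(\nu)$, then $\nu$ lies in a wire of $\sigma$, whose edge leads to an earlier maximal codeword containing $\nu$. Repeating this gives an $i$-path to $f(\nu)$. So all maximal codewords containing $\nu$ are joined by $i$-paths, and $(\ast)$ gives the claim.

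\emph{Step 2: any family of wires of $\sigma$ has a subfamily of size at most $h(\sigma)+2$ with the same union.} Take a minimal such subfamily $\tau_1,\dots,\tau_r$, and suppose $r\ge2$. Each member has an element lying in no other member. By the maximality of $\tau_1$ we have $f(\tau_1\cup\tau_2)=\sigma$. This union misses at least $r-2$ elements of $\sigma$, so $r-2\le h(\sigma)$.

\emph{Step 3: thinning one range of lengths.} Fix an integer $a\ge1$, put $b=2W(a)$, and consider only wires with length in $[a,b)$. We keep at most $37W(n)$ of their edges so that, for every edge $(\sigma,\tau)$ in this range and every $i\in\tau$, an $i$-path of kept edges joins $\sigma$ to $f(\tau)$.

At each $\sigma$, apply Step 2 to its wires in this range. Call the chosen wires \emph{basic}, and keep their edges. By Lemma \ref{lem:depth} there are at most $5W(n)$ of them.

Next form an auxiliary multigraph on the maximal codewords of depth at least $a$, each labelled by itself. For each $\sigma$, each wire $\tau$ of $\sigma$ in the range and each basic wire $\tau'$ of $\sigma$, join $f(\tau)$ to $f(\tau')$ by an edge labelled $\tau\cap\tau'$. Both ends have depth at least $a$ by \eqref{eq:length}. Moreover, $(f(\tau)\cup f(\tau'))\setminus(\tau\cap\tau')$ is contained in
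\[
(f(\tau)\setminus\tau)\cup(f(\tau')\setminus\tau')\cup(\sigma\setminus\tau)\cup(\sigma\setminus\tau'),
\]
which has at most $4b$ elements. By Lemma \ref{lem:depth}, Lemma \ref{lem:sample} selects at most $16b\,W(n)/W(a)=32W(n)$ auxiliary edges. For each of these, keep the edge $(\sigma,\tau)$ that produced it.

A selected auxiliary edge can now be replaced by the two kept edges $(\sigma,\tau)$ and $(\sigma,\tau')$, whose labels both contain its label. Given any edge $(\sigma,\tau)$ in the range and $i\in\tau$, pick a basic wire $\tau'$ of $\sigma$ containing $i$. Go from $\sigma$ to $f(\tau')$, and then to $f(\tau)$ along an $i$-path of selected auxiliary edges. After replacement, this gives the required $i$-path.

\emph{Step 4: conclusion.} Put $a_0=1$ and $a_{s+1}=2W(a_s)$, giving $1,2,4,12,1848,\dots$. Since $2W(a)\ge2^{a/2}$, the first $O(\log^* n)$ intervals $[a_s,a_{s+1})$ cover $[1,n]$. Apply Step 3 to each. We obtain a spanning subgraph $G'$ of $G$ with $O(W(n)\log^* n)$ edges for which Step 1 still holds. Embed $G'$ in a sphere with one handle for each edge.

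Replace each edge $(\sigma,\tau)$ of $G'$ by parallel edges, one labelled by each nonempty codeword contained in $\tau$. As $\tau$ is a union of codewords, all $i$-paths are preserved. Finally, for each nonempty $\nu\in\cC$, attach to $f(\nu)$ a pendant edge and vertex labelled $\nu$. The result is a model of $\cC$ on the same surface.
\end{proof}

\subsection{Proof of Theorem \ref{thm:margin}}
We first construct the code for the first part. Let $m\ge4$ be even. The \emph{wrapped butterfly} is the directed graph with the $N=m2^m$ vertices $(X,t)$, where $X\subseteq\Z_m$ and $t\in\Z_m$. From $(X,t)$ there is a straight edge to $(X,t+1)$ and a cross edge to $(X\triangle\{t\},t+1)$. The following count is standard; see \cite{Leighton} for the method.

\begin{lemma}\label{lem:cut}
At least $2^m/8$ edges leave any set $S$ of $N/2$ vertices.
\end{lemma}
\begin{proof}
Route $(X,t)$ to $(Y,s)$ as follows. Take $m$ steps, crossing exactly at the positions in $X\triangle Y$, and then take fewer than $m$ straight steps. The $N^2$ routes have at most $2mN^2$ steps in total. They are permuted by the automorphisms $(X,t)\mapsto((X+q)\triangle Q,t+q)$, for $q\in\Z_m$ and $Q\subseteq\Z_m$, which act transitively on the vertices. So each vertex is the start of at most $2mN$ steps, and each edge lies on at most $2mN$ routes. Each of the $N^2/4$ routes from $S$ to its complement uses an edge leaving $S$.
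\end{proof}

Let $e$ be an edge leaving $(X,t)$. Its \emph{color} records the parity of $t$ and whether it is straight or cross. There are four colors, and every vertex meets exactly one edge of each. Put $X_e=X\setminus\{t\}$. The \emph{type} of $e$ records $t$, the size $|X_e|$, and whether $t\in X$. Each color has $m^2$ types, and $e$ is determined by its color, its type and $X_e$.

Let $r$ be least with $W(r)\ge m^2$. We use $m+4r+6$ neurons. They are the elements of $\Z_m$, two neurons $o_0,o_1$, and, for each color $c$, a neuron $p_c$ and a set $R_c$ of $r$ further neurons. Assign distinct $\lfloor r/2\rfloor$-subsets of $R_c$ to the types of color $c$. Let $\lambda_e$ be the subset assigned to the color and type of $e$, and let $P$ be the set of the four neurons $p_c$. For an edge $e$ of color $c$ and a vertex $u=(X,t)$, define
\[
\tau_e=X_e\cup\lambda_e\cup\{p_c\},\qquad
\sigma_u=X\cup P\cup\{o_{t\bmod2}\}\cup\bigcup_{e'\ni u}\lambda_{e'} .
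\]
The code $\mathcal B_m$ consists of $\emptyset$, all $\tau_e$ and $\sigma_u$, the singletons of all neurons outside $P$, and four \emph{links} $\{p_c,o_j\}$. Here $j$ is the parity of the second coordinate of the heads of the edges of color $c$.

\begin{lemma}\label{lem:butterfly}
The code $\mathcal B_m$ is connected, and each codeword contains at most four of the words $\tau_e$. If $e$ goes from $u$ to $v$, then $\tau_e$ is an exit from $\sigma_u$ to $\sigma_v$.
\end{lemma}
\begin{proof}
We claim that $\tau_e\subseteq\sigma_u$ if and only if $u$ is an end of $e$. The ``if'' part is clear. Conversely, suppose $\tau_e\subseteq\sigma_u$ with $u=(Y,s)$, and let $e'$ be the edge at $u$ with the color of $e$. Then $\lambda_e\subseteq\lambda_{e'}$, so $e$ and $e'$ have the same type, and in particular the same $t$. Now $X_e\subseteq Y\setminus\{t\}=X_{e'}$, and the two sets have equal size. Hence $e=e'$.

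The claim shows that the words $\tau_e$ are pairwise incomparable, as are the words $\sigma_u$. No link or singleton contains a word $\tau_e$. So each codeword contains at most four of them. If $e$ goes from $u$ to $v$ and has color $c$, the only codewords containing $\tau_e$ are $\tau_e,\sigma_u,\sigma_v$. The link of color $c$ lies in $\sigma_v$ but not in $\sigma_u$. Thus $\tau_e$ and $\sigma_u$ are the only codewords that contain $p_c$ and lie in $\sigma_u$, and $\tau_e$ is an exit.

Condition $(\ast)$ holds outside $P$ because of the singletons. For $p_c$, each $\sigma_u$ contains some $\tau_e$ of color $c$. Each such $\tau_e$ lies in the word of its head, which contains the link of color $c$.
\end{proof}

\begin{proposition}\label{prop:mlower}
If $\mathcal B_m$ has a realization in $\R^d$ with margin $\varepsilon$, where $d\ge2$, then $(5/\varepsilon)^{d-1}\ge2^{m-5}$.
\end{proposition}
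\begin{proof}
Let $\cU$ be the realization. We have $\varepsilon\le1$, since otherwise the set of all neurons would be a word of $\cU^\varepsilon$. Put $\delta=\varepsilon/2$ and $\mathcal V=\cU^\delta$. This is an open realization with fields $V_i\subseteq[-\frac12,\frac32]^d$. If a closed axis-parallel cube of side $\delta$ meets $V_{\tau_e}$, then the word of $\cU^\varepsilon$ at its center contains $\tau_e$. By Lemma \ref{lem:butterfly}, such a cube meets at most four of the sets $V_{\tau_e}$.

Let $\varphi(u)$ be the infimum of the first coordinate over the atom of $\sigma_u$ in $\mathcal V$. Choose a set $S$ of $N/2$ vertices and a number $\theta$ with $\varphi\le\theta$ on $S$ and $\varphi\ge\theta$ off $S$. Let $e$ go from $u\in S$ to $v\notin S$. The atom of $\sigma_u$ has a point with $x_1<\theta+\delta$. By Lemma \ref{lem:exit}, a path in $V_{\tau_e}$ joins this particular point to the atom of $\sigma_v$, where $x_1\ge\theta$. So $V_{\tau_e}$ meets the slab $[\theta,\theta+\delta]\times[-\frac12,\frac32]^{d-1}$.

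The slab is covered by $\lceil2/\delta\rceil^{d-1}\le(5/\varepsilon)^{d-1}$ cubes of side $\delta$. Lemma \ref{lem:cut} now gives $4(5/\varepsilon)^{d-1}\ge2^m/8$.
\end{proof}

We have $r\le2\log_2m+O(\log\log m)$. So for large $n$ there is an even $m\ge n-9\log_2n+5$ with $m+4r+6\le n$. Give each of the remaining neurons a singleton codeword, which does not affect the proof above. This proves the first part of Theorem \ref{thm:margin}. The second part is the next proposition.

\begin{proposition}\label{prop:mupper}
For $d\ge3$, every connected code on $n$ neurons has a realization in $\R^d$ with margin $\frac1{16d}(n2^n)^{-1/(d-1)}$.
\end{proposition}
\begin{proof}
Form a bipartite graph with a bottom vertex for each nonempty codeword and a top vertex for each maximal codeword. Join a bottom vertex $\tau$ to a top vertex $\sigma\supseteq\tau$ by an edge labelled $\tau$. By $(\ast)$, the at most $2^n$ vertices containing $i$ induce a connected or empty subgraph. Keeping a spanning tree for each $i$ gives a model with at most $n2^n$ edges and no isolated vertex. We redraw it in the lattice $\Z^d$.

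Put $D=d-1$ and $L=\lceil(n2^n)^{1/D}\rceil$. Along a Hamiltonian path of the grid $[L]^D$, assign disjoint subpaths to the bottom vertices, with one point for each incident edge. Do the same for the top vertices. The edges of the model define a partial permutation of $[L]^D$, which we extend to a permutation $\pi$.

As in Bene\v s routing \cite{Benes}, $\pi$ is a product of $2D-1$ permutations that each change only one coordinate, in the order $1,\dots,D,\dots,1$. To see this, join the line through $x$ in direction $1$ to the line through $\pi(x)$ in that direction, for each $x$. The resulting bipartite multigraph is $L$-regular, so it splits into $L$ perfect matchings. Move each $x$ along its line to the index of its matching, apply induction in each hyperplane $x_1=\text{const}$, and correct the first coordinate.

Consider one factor, changing coordinate $j$. Since $D\ge2$, there is another horizontal direction $k\ne j$. If the factor sends $x$ to $y$, draw the following lattice path from $(2x,0)$ to $(2y,L+2)$:
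\begin{itemize}
\item rise to height $x_j$ and add $1$ to coordinate $k$;
\item move in direction $j$ to the value $2y_j+1$, and subtract $1$ from coordinate $k$;
\item rise to height $L+1$, subtract $1$ from coordinate $j$, and rise by $1$.
\end{itemize}
Paths from different lines in direction $j$ are separated by their other horizontal coordinates. Within a line, the long horizontal parts have distinct heights and are offset from the vertical parts in direction $k$. The first rises use distinct even columns up to height at most $L$, and the second rises use distinct odd columns. So the paths are disjoint.

Stacking the factors gives disjoint paths from $(2x,0)$ to $(2\pi(x),T)$ inside $[0,T]^d$, where
\[
T=(2d-3)(L+2)\le8d\,(n2^n)^{1/D}.
\]
They meet the heights $0$ and $T$ only at their ends. Keep the paths that represent edges of the model. Draw the subpaths assigned to the vertices, scaled by $2$, at heights $0$ and $T$. With the inherited labels this is a model made of lattice points and unit edges.

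Let $0<\delta\le1/2$. The word of the $\delta$-enlarged fields at a point $y$ is the union of the labels met by the open cube of side $2\delta$ about $y$. If this cube contains a lattice point, it meets only that point and edges incident to it. Otherwise it meets at most one edge. Either way the word is a label or $\emptyset$. Every vertex label still occurs at its vertex, so the code is unchanged. Scaling by $1/T$ gives margin $1/(2T)$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:dim}}
Let $\varepsilon=2^{-n/\alpha}$ with $n$ large. For $d=\max(3,\lceil\alpha\rceil+1)$ we have $d-1>\alpha$, so Proposition \ref{prop:mupper} gives margin $\varepsilon$ for every connected code. If $\alpha>1$, then $\lceil\alpha\rceil-1<\alpha$, and the first part of Theorem \ref{thm:margin} gives a code with no realization of margin $\varepsilon$ in dimension $\lceil\alpha\rceil$. If $\alpha<1$, take a code of positive genus from Theorem \ref{thm:genus}. It has no realization in $\R^2$, as Lemma \ref{lem:open} would give an open one, which is also a realization on the sphere. In both cases lower dimensions are excluded too, because multiplying all fields by $[0,1]$ preserves the code and the margin. \qed

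\medskip
For comparison, suppose the fields may be disconnected. Placing the codewords on a grid of spacing $2\varepsilon$ gives margin $\varepsilon$ whenever $d>\alpha$. Conversely, points with distinct maximal codewords must be at least $2\varepsilon$ apart. So the connected code of all sets of size at most $n/2$ needs $(1+1/(2\varepsilon))^d\ge W(n)$. The worst-case dimension is then $\lceil\alpha\rceil$, as claimed in the introduction.

Two small examples show why exits are needed in the lower bounds.

\begin{example}[A nonplanar containment graph is not an obstruction]\label{ex:five}
Let $\cC$ consist of all subsets of $[5]$ of size at most two. The containment graph of its nonempty words is a subdivision of $K_5$, and \cite[Example 11]{MT} infers that $d^\ast(\cC)=3$. However, five lines in general position in $\R^2$ realize $\cC$; compare \cite[Proposition 3.1]{sparse}. In this realization the atom of each singleton has five components.
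\end{example}

\begin{example}[A code with $d^\ast=3$]
In Proposition \ref{prop:glower}, let $|Z|=3$ and let $\mathcal X$ consist of the three singletons. This gives a connected code on nine neurons with positive genus, so $d^\ast=3$. More generally, fix $k\ge4$ and let $\mathcal X$ consist of all $(k-3)$-subsets of $Z$. Then at most $k$ neurons ever fire together, yet the genus is $\Omega(n^{k-3})$.
\end{example}

\end{document}
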